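\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\emphd}[1]{\textbf{\textsf{#1}}}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}

\title{Integral Submodular Flows on Measurable Spaces}
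\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Edmonds and Giles, a finite submodular flow problem with integer data has an integral solution as soon as it has a real one. Yu, Zhang and Zhou characterized real solvability on standard Borel spaces by a cut condition. We show that the same condition yields a solution that is integral inside every set of vertices which almost tight cuts cannot split. This holds for graphings with integral submodular constraints, and for arc measures with atomless neighborhoods under arbitrary submodular constraints, which need be neither bounded nor continuous.

In particular, an integral solution exists whenever almost tight cuts are almost trivial. It is not enough that tight cuts be trivial. For compact Markov operators on atomless spaces the cut condition alone suffices, and all extreme feasible flows are integral. As applications, we obtain exact roundings, perfect matchings and common bases without any rate of expansion, and we answer the orientation question of Yu, Zhang and Zhou.
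\end{abstract}

\maketitle

\section{Introduction}

Integrality is what makes flows useful in combinatorics. Let $G=(V,E)$ be a finite digraph with capacities $a\le b$, and let $\varphi\colon2^V\to\R$ be submodular. A \emphd{submodular flow} is a function $f\colon E\to\R$ between $a$ and $b$ whose net outflow satisfies
\[
\partial f(X)\le\varphi(X)\qquad\text{for all }X\subseteq V.
\]
The finite theory rests on two facts. A cut condition decides whether such a flow exists \cite{Fra84}, and for integer data the flows form a polytope with integral vertices \cite{EG77}. Both are needed to derive Hall's theorem, matroid intersection or degree-constrained orientations.

Lov\'asz \cite{Lov21} carried flow theory over to standard Borel spaces, and asked for a submodular version \cite[Problem~10.6]{Lov23}. Yu, Zhang and Zhou \cite[Theorem~3.6]{YZZ26} extended the first fact: for bounded continuous $\varphi$, the cut condition characterizes the existence of a real-valued feasible flow. The second fact fails in general, by examples of Laczkovich \cite{Lac88} and Kun \cite{Kun21}, but it is known in several special cases. Lorentz \cite{Lor49} and Korman and McCann \cite{KM13} treat transport problems whose capacity has a density with respect to a product measure. Lyons and Nazarov \cite{LN11} find perfect matchings in expanding bipartite graphings; see \cite{Tho22,BHT24} for balanced orientations. Bowen, Kun and Sabok \cite{BKS21} round fractional matchings with hyperfinite one-ended support. Closest to our work, B\'erczi, Imolay and Schweitzer \cite{BIS26} prove a measurable matroid intersection theorem with a supremum in place of the maximum. They obtain attainment under a rank-expansion condition, which for bipartite graphings is the condition of Lyons and Nazarov.

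Our setting is as follows. The vertices form a standard Borel space $(J,\B)$ with a finite measure $\pi$, and the unit of flow is a finite measure $\Lambda$ on $J\times J$. Flows and capacities are densities with respect to $\Lambda$, and a flow is \emphd{integral} if its density is integer-valued. The cut condition says that the \emphd{slack}
\[
s(X):=\varphi(X)-\int_{X\times X^c}a\dd\Lambda+\int_{X^c\times X}b\dd\Lambda
\]
is nonnegative on $\B$. We call $U\in\B$ a \emphd{block} if
\[
s(X_n)\to0\quad\Longrightarrow\quad\min\{\pi(U\cap X_n),\pi(U\setminus X_n)\}\to0 .
\]
In a finite digraph, this means that no tight cut splits $U$.

Our main result, Theorem~\ref{thm:main}, strengthens the existence theorem of \cite{YZZ26}: \emph{for integer capacities, the cut condition yields a feasible flow that is integral on all arcs inside any given countable family of blocks.} It applies to graphings when $\varphi$ is integral, and to diffuse measures $\Lambda$, those with atomless neighborhoods, for every submodular $\varphi\colon\B\to\R\cup\{+\infty\}$ vanishing at $\emptyset$ and $J$. If $J$ itself is a block, then the feasible region is the closed convex hull of its integral points. This hypothesis prescribes no rate: the slack of small sets may tend to zero arbitrarily fast. It cannot be weakened to $s(X)>0$ for all nontrivial $X$, in either setting (Examples~\ref{ex:graphing} and~\ref{ex:diffuse}). For finite $J$ the theorem gives back the integrality of the submodular flow polytope.

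The argument of \cite{LN11} uses expansion to bound the total length of augmenting paths. We proceed differently. By shortening dual potentials, we show that an almost feasible flow is close in norm, inside blocks, to a feasible one. Since there are almost feasible integral flows of almost optimal value, every strongly exposed point of the feasible region, restricted to the blocks, must be integral.

We then turn to \emph{extreme flows}. Suppose that $\Lambda$ is absolutely continuous with respect to a symmetric measure with atomless marginal and compact Markov operator. Theorem~\ref{thm:compact} shows that every extreme feasible flow is integral, with no hypothesis on blocks. This extends the results of Lorentz and Korman--McCann type to many singular arc measures, such as distance graphs on spheres.

As applications, we round flows whose fractional part is strongly ergodic (Corollary~\ref{cor:round}), and give criteria without expansion rates for perfect matchings (Corollary~\ref{cor:hall}) and common bases (Corollary~\ref{cor:bases}). Proposition~\ref{prop:question} answers \cite[Question~5.6]{YZZ26}: the fractional orientation found there can always be replaced by a true one. That has a short direct proof. The integrality theorem is needed once in-degrees are constrained (Corollary~\ref{cor:orient}). Our conditions are sufficient rather than necessary; in particular, they do not cover the hyperfinite case of \cite{BKS21}.

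The paper is arranged as follows. Section~\ref{sec:prelim} collects definitions and two lemmas on submodular functions. Section~\ref{sec:main} proves the existence and integrality theorems. Section~\ref{sec:extreme} treats extreme flows, and Section~\ref{sec:app} contains the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Measured digraphs and flows}

All spaces are standard Borel, all sets and point functions are Borel, and all measures are finite. Choices from finite fibers are made using a fixed Borel linear order, and are Borel by the Lusin--Novikov theorem. Our notation largely follows \cite{Lov21,YZZ26}.

\begin{defi}[Measured digraphs and flows]
Elements of $J\times J$ are \emphd{arcs}. For $X\in\B$ put $\delta^+X=X\times X^c$, $\delta^-X=X^c\times X$ and $\delta X=\delta^+X\cup\delta^-X$. A signed measure $\mu$ on $J\times J$ has marginals $\mu^1,\mu^2$, transpose $\mu^*$, and \emphd{boundary} $\partial\mu=\mu^1-\mu^2$. Thus $\partial\mu(X)=\mu(\delta^+X)-\mu(\delta^-X)$.

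A \emphd{measured digraph} $(J,\pi,\Lambda)$ consists of measures $\pi$ on $J$ and $\Lambda$ on $J\times J$ with $\Lambda^1,\Lambda^2\ll\pi$. A \emphd{flow} is a function $f\in L^1(\Lambda)$, and $\partial f:=\partial(f\Lambda)$. It is a \emphd{circulation} if $\partial f=0$. It is \emphd{integral on} $W\subseteq J\times J$ if it is integer-valued almost everywhere on $W$, and \emphd{integral} if this holds for $W=J\times J$.

We write $\ip vf=\int vf\dd\Lambda$. For bounded $p\colon J\to\R$ we put $\nabla p(x,y)=p(x)-p(y)$, so that $\ip{\nabla p}f=\int p\dd(\partial f)$.
\end{defi}

\begin{defi}[Graphings and diffuse measures]
A measured digraph is a \emphd{graphing} if there is a set $E$ of arcs, finitely many at each vertex, such that for all $A\subseteq J\times J$,
\begin{equation}\label{eq:graphing}
\Lambda(A)=\int|\{y:(x,y)\in A\cap E\}|\dd\pi(x)=\int|\{x:(x,y)\in A\cap E\}|\dd\pi(y).
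\end{equation}
A finite digraph with counting measures is an example.

A measure $\Gamma$ on $J\times J$ is \emphd{diffuse} if $\Gamma$ and $\Gamma^*$ vanish on the graph of every Borel map $J\to J$. Equivalently, the conditional law $\Gamma_x$ of the head given the tail $x$ is almost surely atomless, and the same holds for $\Gamma^*$. The equivalence follows from the Lusin--Novikov theorem applied to $\{(x,y):\Gamma_x(\{y\})>0\}$.
\end{defi}

A point $x$ of a convex set $C$ in a Banach space is \emphd{strongly exposed} by a continuous linear functional $v$ if $v(x)=\sup_Cv$ and every sequence $x_n\in C$ with $v(x_n)\to v(x)$ converges to $x$ in norm.

\begin{thm}[Lindenstrauss \cite{Lin63}, Troyanski \cite{Tro71}]\label{thm:LT}
Every weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points.
\end{thm}

\subsection{Submodular set functions and rank functions}

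\begin{defi}
A function $\varphi\colon\B\to\R\cup\{+\infty\}$ is \emphd{submodular} if
\[
\varphi(X)+\varphi(Y)\ge\varphi(X\cap Y)+\varphi(X\cup Y)\qquad\text{for all }X,Y\in\B,
\]
and then $-\varphi$ is \emphd{supermodular}. If $\varphi(\emptyset)=\varphi(J)=0$, the \emphd{Choquet integral} of a simple function $p\colon J\to\R$ is
\[
\hat\varphi(p):=\int_\R\varphi(\{p>t\})\dd t .
\]
A set function $s$ on $(J,\pi)$ is \emphd{strict} if $s\ge0$ and $s(X_n)\to0$ implies $\min\{\pi(X_n),\pi(X_n^c)\}\to0$.
\end{defi}

We recall the standard uncrossing argument, since we allow infinite values.

\begin{lem}\label{lem:uncross}
Let $\varphi$ be submodular with $\varphi(\emptyset)=\varphi(J)=0$. If $p=\sum_{i=1}^ny_i\one_{X_i}$ with $y_i\ge0$ and $\varphi(X_i)<\infty$, then $\hat\varphi(p)\le\sum_iy_i\varphi(X_i)$.
\end{lem}

\begin{proof}
By submodularity, $\varphi$ is finite on the finite lattice generated by the $X_i$. Consider the nonnegative weightings $(y_X)$ of this lattice with
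\[
\sum y_X=\sum y_i,\qquad\sum y_X\one_X=p,\qquad\sum y_X\varphi(X)\le\sum y_i\varphi(X_i).
\]
They form a nonempty compact set. Choose one maximizing $\sum y_X|X|^2$, where $|X|$ counts the atoms in $X$ of the algebra generated by the $X_i$. Moving equal weight from two incomparable sets to their union and intersection would increase this sum. So the support is a chain, and then $\hat\varphi(p)=\sum y_X\varphi(X)$.
\end{proof}

On an atomless space, integrality of $\varphi$ cannot refer to its values. We express it through matroids.

\begin{defi}[Rank functions]
Let $r$ be a real-valued submodular function on a measure space $(P,m)$, with $r(\emptyset)=0$. A \emphd{base} is a set $S\subseteq P$ with $m(S)=r(P)$ and $m(S\cap Y)\le r(Y)$ for all $Y$. It \emphd{fills} $Y$ if $m(S\cap Y)=r(Y)$. We call $r$ a \emphd{rank function} if, for every finite chain of sets, some base fills all its members. For bounded $w\colon P\to\Z$, a base is \emphd{$w$-greedy} if it fills every set $\{w\ge k\}$.
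\end{defi}

The rank functions of finite matroids and of the measurable matroids of \cite{BIS26} qualify: extend a maximal independent set successively along the chain. Direct sums of rank functions are rank functions. Taking a base that fills $Y'$ shows that
\begin{equation}\label{eq:lip}
r(Y')\le r(Y)+m(Y'\setminus Y)\qquad\text{for all }Y,Y'.
\end{equation}
Summing over level sets shows that a $w$-greedy base maximizes $\int_Sw\dd m$ among all bases.

\begin{lem}\label{lem:exchange}
Let $S$ be a $w$-greedy base of a rank function $r$, and let $C\subseteq P$. Then there is a $(w+\one_C)$-greedy base $S'\subseteq S\cup C$.
\end{lem}

\begin{proof}
Put $L_k=\{w\ge k\}$, $L'_k=\{w+\one_C\ge k\}$ and $N_k=\{w=k\}\setminus(S\cup C)$. Since $S$ fills $L_k$ and misses $N_k$, we have $r(L_k\setminus N_k)\ge r(L_k)$. Submodularity for $L_k$ and $L'_k\setminus N_k$ now gives $r(L'_k)\le r(L'_k\setminus N_k)$. The sets $L'_{k+1}\subseteq L'_k\setminus N_k\subseteq L'_k$, $k\in\Z$, form a finite chain. A base $S'$ filling it is $(w+\one_C)$-greedy and has $m(S'\cap N_k)=0$ for all $k$. Delete these null sets from $S'$.
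\end{proof}

\begin{defi}[Integral set functions]\label{def:integral}
For a finite-to-one map $\tau\colon P\to J$ and $Y\subseteq P$, put $\deg_Y(x)=|Y\cap\tau^{-1}(x)|$ and $m(Y)=\int\deg_Y\dd\pi$. A set function $\varphi$ is \emphd{$\pi$-integral} if
\[
\varphi(X)=r(\tau^{-1}X)-\int_Xz\dd\pi
\]
for such a map with $m(P)<\infty$, a rank function $r$ on $(P,m)$, and an integer-valued $z\in L^1(\pi)$.
\end{defi}

Signed measures with integer density, rank functions on $(J,\pi)$, and finite sums of $\pi$-integral functions are $\pi$-integral. On a finite set with counting measure, so is every integer-valued submodular $\varphi$ with $\varphi(\emptyset)=0$. Indeed, $\varphi(X)+z|X|$ is increasing for a large integer $z$, and every integer polymatroid rank function has the form $r(\tau^{-1}X)$ for a finite matroid, by Helgason \cite{Hel74}.

\section{Measurable submodular flows: existence and integrality}\label{sec:main}

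\begin{defi}[Systems and feasible flows]
A \emphd{system} $(J,\pi,\Lambda,a,b,\varphi)$ consists of a measured digraph, capacities $a\le b$ in $L^1(\Lambda)$, and a submodular $\varphi\colon\B\to\R\cup\{+\infty\}$ with $\varphi(\emptyset)=\varphi(J)=0$. Put
\[
K:=\{f\in L^1(\Lambda):a\le f\le b\},\qquad\F:=\{f\in K:\partial f\le\varphi\}.
\]
The members of $\F$ are the \emphd{feasible flows}. The \emphd{slack} of $X\in\B$ and the \emphd{defect} of $g\in K$ are
\[
s(X):=\varphi(X)-\int_{\delta^+X}a\dd\Lambda+\int_{\delta^-X}b\dd\Lambda,\qquad
\defect(g):=\sup_{X\in\B}\bigl(\partial g(X)-\varphi(X)\bigr).
\]
The \emphd{cut condition} is $s\ge0$.
\end{defi}

Arbitrary capacity measures $\alpha\le\beta$, as in \cite{YZZ26}, are included: take $\Lambda=|\alpha|+|\beta|$ and $\pi=\Lambda^1+\Lambda^2$. Order intervals in $L^1$ are weakly compact, so $K$ and $\F$ are weakly compact convex sets. For every $f\in K$,
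\begin{equation}\label{eq:slack}
s(X)=\bigl(\varphi(X)-\partial f(X)\bigr)+\int_{\delta^+X}(f-a)\dd\Lambda+\int_{\delta^-X}(b-f)\dd\Lambda .
\end{equation}
If $\varphi$ is a signed measure, then $\partial f\le\varphi$ forces $\partial f=\varphi$, by taking complements. Throughout this section, $\ell=\max\{|a|,|b|\}$ and $M=1+\int\ell\dd\Lambda$.

\subsection{Existence and duality for real flows}

We first remove the regularity assumptions from the existence theorem and the duality formula of \cite[Theorems~3.6 and~3.10]{YZZ26}. This step is a routine compactness argument. For a function $w$ on arcs, let $H(w)=\max\{aw,bw\}$. For $v\in L^\infty(\Lambda)$ and simple $p\colon J\to\R$, define
\[
D_v(p):=\hat\varphi(p)+\int H(v-\nabla p)\dd\Lambda=\hat\varphi(p)+\max_{g\in K}\ip{v-\nabla p}g .
\]

\begin{lem}\label{lem:weak}
For every simple $p$ we have $D_0(p)=\int_\R s(\{p>t\})\dd t$. If $p$ takes values in an interval of length $L>0$, then
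\[
\ip vg\le D_v(p)+L\defect(g)\qquad\text{for all }g\in K,\ v\in L^\infty(\Lambda).
\]
\end{lem}

\begin{proof}
Let $X_t=\{p>t\}$. Then $\nabla p=\int\nabla\one_{X_t}\dd t$, and on each arc the integrand does not change sign. Hence $H(-\nabla p)=\int H(-\nabla\one_{X_t})\dd t$. The function $H(-\nabla\one_X)$ equals $-a$ on $\delta^+X$, $b$ on $\delta^-X$, and $0$ elsewhere. This gives the identity. Next,
\[
\ip{\nabla p}g=\int\partial g(X_t)\dd t\le\hat\varphi(p)+L\defect(g),
\]
since $X_t\in\{\emptyset,J\}$ outside the interval. Add $\ip{v-\nabla p}g\le\int H(v-\nabla p)\dd\Lambda$.
\end{proof}

\begin{thm}[Existence and Duality Theorem]\label{thm:exist}
A system has a feasible flow if and only if it satisfies the cut condition. In that case, for every $v\in L^\infty(\Lambda)$,
\[
\opt(v):=\max_{f\in\F}\ip vf=\inf_{p\text{ simple}}D_v(p).
\]
\end{thm}

\begin{proof}
Necessity follows from \eqref{eq:slack}. Assume $s\ge0$, so that $D_0\ge0$. Let $c\in\R$ be such that no $f\in\F$ has $\ip vf\ge c$. By weak compactness there are sets $X_1,\dots,X_n$ with $\varphi(X_i)<\infty$ such that the image of $K$ under
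\[
f\mapsto\bigl(\ip vf-c,\ \varphi(X_1)-\partial f(X_1),\ \dots,\ \varphi(X_n)-\partial f(X_n)\bigr)
\]
misses the nonnegative orthant. This image is compact and convex, so there are $y_0,\dots,y_n\ge0$ with
\[
\max_{f\in K}\Bigl[y_0\bigl(\ip vf-c\bigr)+\sum_{i=1}^ny_i\bigl(\varphi(X_i)-\partial f(X_i)\bigr)\Bigr]<0 .
\]
For $p=\sum_{i\ge1}y_i\one_{X_i}$, Lemma~\ref{lem:uncross} gives $D_{y_0v}(p)<y_0c$. As $D_0\ge0$, we have $y_0>0$, and so $D_v(p/y_0)<c$.

For $v=0$ and $c=0$ this is impossible, which proves $\F\ne\emptyset$. Letting $c$ decrease to $\opt(v)$ gives $\inf D_v\le\opt(v)$. The reverse inequality follows from Lemma~\ref{lem:weak}.
\end{proof}

\subsection{Stability inside blocks}

\begin{defi}[Blocks]
Assume the cut condition. A set $U\in\B$ is a \emphd{block} if for every $\theta>0$ there is $\eta>0$ such that
\[
\pi(U\cap X)>\theta\ \text{ and }\ \pi(U\setminus X)>\theta\quad\Longrightarrow\quad s(X)\ge\eta .
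\]
A set $W$ of arcs is \emphd{covered by blocks} if, up to a $\Lambda$-null set, it is contained in $\bigcup_iU_i\times U_i$ for countably many blocks $U_i$.
\end{defi}

Thus $J$ is a block exactly when $s$ is strict. The next lemma is the central step. Its point is that dual potentials can be bounded uniformly over all costs $v$ with $|v|\le\one_W$.

\begin{lem}\label{lem:stable}
Assume the cut condition, and let $W$ be covered by blocks. For every $\varepsilon>0$ there is $L<\infty$ such that
\[
\inf_{f\in\F}\int_W|f-g|\dd\Lambda\le4\varepsilon+L\defect(g)\qquad\text{for all }g\in K.
\]
\end{lem}

\begin{proof}
Choose blocks $U_1,\dots,U_k$ such that $W\setminus\bigcup_iU_i\times U_i$ has $\ell\Lambda$-measure at most $\varepsilon$. The marginals of $\ell\Lambda$ are absolutely continuous with respect to $\pi$. So there is $\theta>0$ such that, whenever $\pi(Z)\le2k\theta$, the arcs with an end in $Z$ have $\ell\Lambda$-measure at most $\varepsilon$. Choose $\eta>0$ that serves for $\theta$ and all $k$ blocks, and put $L=2M/\eta$.

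Fix $v$ with $|v|\le\one_W$. Write $D_v=D_0+R$, where
\[
R(p)=\int\bigl(H(v-\nabla p)-H(-\nabla p)\bigr)\dd\Lambda .
\]
The integrand has absolute value at most $\ell\one_W$, so $|R|\le M$. In particular $D_v(0)\le M$, and the infimum in Theorem~\ref{thm:exist} may be restricted to those $p$ with $D_v(p)\le M$. Take such a $p$; then $D_0(p)\le2M$. Put
\[
X_t=\{p>t\},\qquad I=\{t\in\R:s(X_t)\ge\eta\},\qquad q=\int_I\one_{X_t}\dd t .
\]
By Lemma~\ref{lem:weak} and $s\ge0$, the set $I$ has Lebesgue measure at most $L$. So $q$ is a simple function with $0\le q\le L$. It is a nonnegative combination of indicators of a chain, whence
\begin{equation}\label{eq:shorten}
D_0(q)=\int_Is(X_t)\dd t\le D_0(p).
\end{equation}

Let $Z_i$ be the union of those sets among $U_i\cap X_t$ and $U_i\setminus X_t$, $t\in\R$, that have $\pi$-measure at most $\theta$. Each of the two families is a finite chain, so $\pi(Z_i)\le2\theta$. If $X_t$ separates two points $x,y\in U_i\setminus Z_i$, then both $U_i\cap X_t$ and $U_i\setminus X_t$ have measure greater than $\theta$, and therefore $t\in I$. Hence $\nabla q(x,y)=\nabla p(x,y)$ for all $x,y\in U_i\setminus Z_i$.

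It follows that the arcs of $W$ on which $\nabla q\ne\nabla p$ have $\ell\Lambda$-measure at most $2\varepsilon$. Thus $R(q)\le R(p)+4\varepsilon$. By \eqref{eq:shorten} and Lemma~\ref{lem:weak},
\[
\ip vg\le D_v(q)+L\defect(g)\le D_v(p)+4\varepsilon+L\defect(g).
\]
Taking the infimum over $p$ gives $\ip vg-\opt(v)\le4\varepsilon+L\defect(g)$. By the Hahn--Banach theorem, the supremum of the left side over $|v|\le\one_W$ is the distance in $L^1(\Lambda|_W)$ from $g|_W$ to the convex set $\{f|_W:f\in\F\}$.
\end{proof}

\subsection{Almost feasible integral flows}

In this subsection $a$ and $b$ are integer-valued and the cut condition holds. In the diffuse case we use randomized rounding.

\begin{lem}\label{lem:diffuse}
Suppose that $\Lambda|_W$ is diffuse. For all $v\in L^\infty(\Lambda)$ and $\varepsilon>0$ there is $g\in K$, integral on $W$, with $\defect(g)\le\varepsilon$ and $\ip vg\ge\opt(v)-\varepsilon$.
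\end{lem}

\begin{proof}
Put $\Gamma=\Lambda|_W$ and choose $f\in\F$ with $\ip vf=\opt(v)$. Let $(\mathcal Q_n)$ be a refining sequence of finite partitions of $J$ that separates points. Take independent uniform variables $\xi_{Q,Q'}\in[0,1)$ for $Q,Q'\in\mathcal Q_n$. Let $g_n=\lfloor f+\xi_{Q,Q'}\rfloor$ on $W\cap(Q\times Q')$, and $g_n=f$ outside $W$. Then $g_n\in K$, and $e_n=g_n-f$ satisfies $|e_n|\le1$ and $\mathbb Ee_n=0$ at every arc.

Let $u$ be a function on arcs with $|u|\le1$. For fixed $x$, the integrals of $u(x,\cdot)e_n(x,\cdot)$ against $\Gamma_x$ over the cells of $\mathcal Q_n$ are independent and centered. Therefore
\[
\mathbb E\Bigl|\int u(x,y)e_n(x,y)\dd\Gamma_x(y)\Bigr|^2\le\sum_{Q'\in\mathcal Q_n}\Gamma_x(Q')^2 .
\]
The right side decreases to the $\Gamma_x\otimes\Gamma_x$-measure of the diagonal, which is $0$ for almost every $x$. By dominated convergence, the expected total variation of $(ue_n\Gamma)^1$ tends to $0$. The same holds for the second marginal. Taking $u=1$, and then $u$ proportional to $v$, gives
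\[
\mathbb E\bigl(\|\partial e_n\|+|\ip v{e_n}|\bigr)\to0,
\]
where $\|\cdot\|$ is total variation. Since $\defect(g_n)\le\|\partial e_n\|$, some outcome of some $g_n$ is as required.
\end{proof}

For graphings, approximate results of this type go back to Elek and Lippner \cite{EL10} for matchings and to \cite{BIS26} for matroid intersection. We need costs as well. The proof adapts the idea of the batch-update auction of Blikstad and Tu \cite{BT24} for finite matroids.

\begin{lem}\label{lem:auction}
Suppose that $(J,\pi,\Lambda)$ is a graphing and $\varphi$ is $\pi$-integral. For all $v\in L^\infty(\Lambda)$ and $\varepsilon>0$ there is an integral $g\in K$ with $\defect(g)\le\varepsilon$ and $\ip vg\ge\opt(v)-\varepsilon$.
\end{lem}

\begin{proof}
\emph{Encoding by bases.} Write $\varphi(X)=r_0(\tau^{-1}X)-\int_Xz\dd\pi$ with $\tau\colon P_0\to J$. After adding a copy of $J$ of rank zero to $P_0$, we may assume that $\tau$ is onto. For each arc $e=(x,y)\in E$, create $b(e)-a(e)$ pairs, each consisting of a \emph{tail point} over $x$ and a \emph{head point} over $y$. Let $P_1$ be the set of these points. Extend $\tau$ and $m$ to $P=P_0\sqcup P_1$ as in Definition~\ref{def:integral}. By \eqref{eq:graphing}, $m$ is finite, and exchanging the points of each pair preserves $m$.

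For $Y\subseteq P_1$, let $r_1(Y)$ be half the measure of the union of the pairs that meet $Y$. This function is submodular, and its bases are the sets containing exactly one point of almost every pair. A finite chain is filled by choosing from each pair a point that enters the chain first. So $r_1$ is a rank function.

Let $S$ be a base of $r_0\oplus r_1$. Let $g_S(e)$ be $a(e)$ plus the number of head points of $e$ in $S$, and put $\gamma_S=(\deg_{S\cap P_0}-z)\pi$. Then $g_S\in K$ is integral, $\gamma_S\le\varphi$ and $\gamma_S(J)=0$. Define an integrable integer-valued function by
\[
d(x)=z(x)+\sum_{y:(x,y)\in E}b(x,y)-\sum_{y:(y,x)\in E}a(y,x).
\]
Since $S$ contains $b(e)-g_S(e)$ tail points of almost every $e$, counting the points over each vertex gives
\begin{equation}\label{eq:encode}
(\deg_S-d)\pi=\gamma_S-\partial g_S .
\end{equation}

Fix $N\ge(2M+m(P))/\varepsilon$ and put $u=\lfloor Nv\rfloor$, using a bounded representative of $v$. Let $w\colon P\to\Z$ equal $u(e)$ on the head points of $e$, and $0$ elsewhere. For simple $p\colon J\to\R$, set
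\[
\Phi_p(S):=\ip u{g_S}+\int p\,(\deg_S-d)\dd\pi=\ip{u-\nabla p}{g_S}+\int p\dd\gamma_S .
\]
By the first expression, $\Phi_p(S)-\int_S(w+p\circ\tau)\dd m$ does not depend on $S$. By the second, some base has $\Phi_p(S)=D_u(p)$: in $P_0$ fill the sets $\tau^{-1}\{p>t\}$, and in $P_1$ take the head points exactly on the arcs with $u>\nabla p$.

\emph{The auction.} We construct prices $q_n\colon P\to\{0,\dots,n\}$ and $(w+q_n)$-greedy bases $S_n$. Start with $q_0=0$ and any $w$-greedy base. Given $q_n$ and $S_n$, let
\[
A_n=\{x\in J:\deg_{S_n}(x)<d(x)\}.
\]
Let $C_n$ consist of one point of least price over each $x\in A_n$. Put $q_{n+1}=q_n+\one_{C_n}$, and choose $S_{n+1}\subseteq S_n\cup C_n$ by Lemma~\ref{lem:exchange}.

Let $p_n(x)$ be the largest value of $q_n$ over $x$. By induction,
\begin{equation}\label{eq:invariant}
0\le p_n\circ\tau-q_n\le1,\qquad\deg_{S_n}\le d\ \text{ on }\{p_n>0\}.
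\end{equation}
The first assertion holds because only least prices are raised. For the second, on $A_n$ the degree rises by at most one, so it stays at most $d$. Outside $A_n$ the prices are unchanged and the degree does not rise.

\emph{Analysis.} Write $g_n=g_{S_n}$. Since $S_n$ maximizes $\int_S(w+q_n)\dd m$, the first part of \eqref{eq:invariant} gives
\[
\Phi_{p_n}(S_n)\ge D_u(p_n)-m(P)\ge\opt(u)-m(P).
\]
The second part gives $p_n(\deg_{S_n}-d)\le-p_n\one_{A_n}$. Hence
\begin{equation}\label{eq:auction}
\ip u{g_n}\ge\opt(u)-m(P)+\int_{A_n}p_n\dd\pi .
\end{equation}
As $|u-Nv|\le1$, this implies $N\ip v{g_n}\ge N\opt(v)-2M-m(P)$. So $\ip v{g_n}\ge\opt(v)-\varepsilon$ for every $n$.

By \eqref{eq:auction}, we also have $\int_{A_n}p_n\dd\pi\le B:=2M\|u\|_\infty+m(P)$. Therefore
\[
\int q_{n+1}^2\dd m-\int q_n^2\dd m=\int_{C_n}(2q_n+1)\dd m\le2B+\pi(J).
\]
The Cauchy--Schwarz inequality now gives $\sum_{k<n}\pi(A_k)=\int q_n\dd m=O(\sqrt n)$, so $\liminf\pi(A_n)=0$. Finally, by \eqref{eq:encode},
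\[
\defect(g_n)\le\int_{A_n}(d-\deg_{S_n})\dd\pi\le\int_{A_n}|d|\dd\pi,
\]
which is at most $\varepsilon$ for a suitable $n$.
\end{proof}

\subsection{Existence of integral feasible flows}

\begin{thm}[Integrality Theorem]\label{thm:main}
Let $(J,\pi,\Lambda,a,b,\varphi)$ be a system with integer-valued capacities that satisfies the cut condition, and let $W$ be a set of arcs covered by blocks. Assume one of the following:
\begin{enumerate}
\item[(D)] $\Lambda|_W$ is diffuse;
\item[(G)] $(J,\pi,\Lambda)$ is a graphing and $\varphi$ is $\pi$-integral.
\end{enumerate}
Then there is a feasible flow that is integral on $W$. Moreover, in $L^1(\Lambda|_W)$,
\[
\{f|_W:f\in\F\}=\overline{\operatorname{conv}}\,\{f|_W:f\in\F\text{ is integral on }W\}.
\]
\end{thm}

\begin{proof}
The set $C=\{f|_W:f\in\F\}$ is convex and weakly compact, and it is nonempty by Theorem~\ref{thm:exist}. By Theorem~\ref{thm:LT}, it suffices to show that its strongly exposed points are integer-valued.

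Let $f|_W$ be strongly exposed by $v\in L^\infty(\Lambda|_W)$, and extend $v$ by zero. Lemma~\ref{lem:diffuse} or Lemma~\ref{lem:auction} gives $g_n\in K$, integral on $W$, with
\[
\defect(g_n)\le1/n,\qquad\ip v{g_n}\ge\opt(v)-1/n .
\]
By Lemma~\ref{lem:stable} there are $f_n\in\F$ with $\int_W|f_n-g_n|\dd\Lambda\to0$. Since $v$ vanishes outside $W$, we get $\ip v{f_n}\to\opt(v)$. Hence $f_n|_W\to f|_W$ in norm, and so $g_n|_W\to f|_W$ in norm. A norm limit of integer-valued functions is integer-valued.
\end{proof}

Taking $W=J\times J$ gives a min--max formula for integral flows.

\begin{coro}\label{cor:strict}
Suppose that a system has integer-valued capacities and strict slack, and that $\Lambda$ is diffuse or \textup{(G)} holds. Then $\F$ is nonempty and is the closed convex hull of its integral members. In particular, for every $v\in L^\infty(\Lambda)$,
\[
\sup\{\ip vg:g\in\F\text{ integral}\}=\inf_{p\text{ simple}}D_v(p).
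\]
\end{coro}

In a finite digraph the arcs outside blocks take care of themselves.

\begin{coro}[Edmonds--Giles \cite{EG77}]
For a finite digraph with counting measures and integer-valued $a$, $b$ and $\varphi$, the polytope $\F$ has integral vertices.
\end{coro}

\begin{proof}
Assume $\F\ne\emptyset$. Call two vertices equivalent if no set of slack zero separates them. The classes are blocks; let $W$ consist of the arcs inside classes. Any other arc crosses a set of slack zero, so by \eqref{eq:slack} all feasible flows take the same integer value on it. Apply Theorem~\ref{thm:main} in case (G).
\end{proof}

We now show that strictness in Corollary~\ref{cor:strict} cannot be replaced by the requirement that $s(X)>0$ whenever $X$ is neither null nor conull. In both examples $a=0$, $b=1$, and $\varphi$ is the boundary of the constant flow $\frac12$. Thus $s(X)=\frac12\Lambda(\delta X)$.

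\begin{exmp}\label{ex:graphing}
This is a standard variant of the example in \cite{Lac88}. Let $\vartheta$ be irrational, and join $x\in\R/\Z$ to $-x$ and to $\vartheta-x$. Delete the countably many points whose component has a loop, and direct each edge by a Borel order. The result is a $2$-regular graphing, so $\varphi$ is $\pi$-integral. Rotation by $\vartheta$ is ergodic, so $s(X)=0$ only for null or conull $X$.

Given an integral feasible flow, reverse the arcs on which it vanishes. Almost every vertex then has out-degree one. Let $A$ be the set of those $x$ whose outgoing arc leads to $-x$. Both reflections exchange $A$ and $A^c$ up to null sets. So $A$ has measure $\frac12$ and is invariant under the rotation, a contradiction.
\end{exmp}

\begin{exmp}\label{ex:diffuse}
We construct a diffuse measure with no nonzero circulation. Related examples are due to Losert \cite{Los82} and Kun \cite{Kun21}, and the device of adding coordinates that serve as potentials is borrowed from the latter.

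Let $u,v,z_1,z_2,\dots$ be independent and uniform in $[0,1]$. List all monomials in these variables as $c_1,c_2,\dots$, so that $c_n$ involves no $z_i$ with $i\ge n$. Put $z'_n=z_n+2^{-n}c_n$. Let $J=J_1\sqcup J_2$ consist of two copies of $[0,1]\times[0,2]^{\N}$, and let $\Lambda_0$ be the law of the arc from $(u,z)\in J_1$ to $(v,z')\in J_2$. This arc is a continuous injective function of $(u,v,z)$; let $E$ be its compact range.

Let $\mu$ be a signed measure on $E$ with $\partial\mu=0$. If $p_n$ is the $n$th coordinate of the factor $[0,2]^{\N}$, then $\nabla p_n=-2^{-n}c_n$ on $E$. So $\mu$ annihilates every monomial, and $\mu=0$ by the Stone--Weierstrass theorem.

The variable $v$ is independent of the tail, so $\Lambda_0$ vanishes on graphs of maps. The map $(u,v,z_1,\dots,z_n)\mapsto(u,v,z'_1,\dots,z'_n)$ is injective with Jacobian $1$. Hence the law of $(u,v,z')$ is at most $\prod_n(1+2^{-n})<\infty$ times the product of the uniform laws on $[0,1]^2$ and the intervals $[0,1+2^{-n}]$. Thus $u$ agrees with any given function of the head with probability zero, and $\Lambda_0$ is diffuse.

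Finally, write $\Lambda_0+\Lambda_0^*=\lambda(\mathrm dx)\,T(x,\mathrm dy)$ with a Markov kernel $T$. Disintegrate $\lambda$ over the $\sigma$-algebra $\{X:\Lambda_0(\delta X)=0\}$. By the ergodic decomposition theorem for Markov kernels \cite{Kif86}, almost every conditional measure $\pi$ is stationary and ergodic for $T$. For almost every such $\pi$, the measure $\pi(\mathrm dx)\,T(x,\mathrm dy)$ is again symmetric, concentrated on $E\cup E^*$, and diffuse. Fix one, and let $\Lambda$ be its restriction to $E$. Then $s(X)>0$ unless $X$ is null or conull, but the constant $\frac12$ is the only feasible flow.
\end{exmp}

\section{Extreme flows and compact Markov operators}\label{sec:extreme}

Extreme feasible flows are described in \cite[Theorem~4.4]{YZZ26} through residual circulations. We identify a class of arc measures for which they are all integral.

\begin{defi}[Compact type]
Let $\Sigma=\Sigma^*$ be a measure on $J\times J$ with marginal $\sigma$. For a measure $\Gamma\le\Sigma$, define an operator $T_\Gamma$ on $L^2(\sigma)$ by
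\[
\int u\,T_\Gamma w\dd\sigma=\int u(x)w(y)\dd\Gamma(x,y).
\]
The \emphd{Markov operator} of $\Sigma$ is $T_\Sigma$. A measure $\Lambda$ has \emphd{compact type} if $\Lambda\ll\Sigma$ for some such $\Sigma$ with $\sigma$ atomless and $T_\Sigma$ compact.
\end{defi}

Every $\Lambda\ll\pi\otimes\pi$ with $\pi$ atomless has compact type. So do many singular measures. One is the law of $(x,x+y)$ on a torus, where $x$ is uniform, $y$ is independent of $x$, and the Fourier coefficients of the law of $y$ tend to zero. Another is the law of a uniform pair of unit vectors in $\R^n$, $n\ge3$, with a given inner product in $(-1,1)$.

We use the following case of the Dodds--Fremlin theorem \cite{DF79}: if $T'$ and $T-T'$ are positivity-preserving operators on $L^2(\sigma)$ and $T$ is compact, then $T'$ is compact.

\begin{lem}\label{lem:compact}
Suppose that $\sigma$ is atomless and $T_\Sigma$ is compact. Then $\Sigma$ is diffuse. Moreover, every symmetric measure $\Gamma\le\Sigma$ is concentrated on $\bigcup_iU_i\times U_i$ for countably many sets $U_i$ such that
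\[
\Gamma(\delta X_n)\to0\quad\Longrightarrow\quad\min\{\sigma(U_i\cap X_n),\sigma(U_i\setminus X_n)\}\to0\quad\text{for each }i.
\]
\end{lem}

\begin{proof}
For every $\Gamma\le\Sigma$, the operator $T_\Gamma$ is compact by the Dodds--Fremlin theorem. Put $\rho=T_\Gamma1=\mathrm d\Gamma^1/\mathrm d\sigma$.

First let $\Gamma$ be the restriction of $\Sigma$ to the graph of a map $\psi$, so that $T_\Gamma w=\rho\cdot(w\circ\psi)$. Since $\sigma$ is atomless, there are functions $w_n\colon J\to\{\pm1\}$ tending weakly to zero. Then $\|\rho\|_2=\|T_\Gamma w_n\|_2\to0$, so $\Gamma=0$. Hence $\Sigma$ is diffuse.

Now let $\Gamma$ be symmetric. Integrating separately over $X$ and $X^c$ gives
\[
\|\rho\one_X-T_\Gamma\one_X\|_{L^1(\sigma)}=\Gamma(\delta X).
\]
Suppose that $\Gamma(\delta X_n)\to0$. By compactness, $T_\Gamma\one_{X_n}$ converges along a subsequence, and along it $\one_{X_n}$ converges in $L^1(\Gamma^1)$. The limit is the indicator of a member of the $\sigma$-algebra $\mathcal I=\{X:\Gamma(\delta X)=0\}$.

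In particular, $\mathcal I$ is compact in the pseudometric $\Gamma^1(X\triangle Y)$. An atomless part of positive measure would contain infinitely many sets at a fixed positive distance from each other. So $(\mathcal I,\Gamma^1)$ is purely atomic. Let $U_i\subseteq\{\rho>0\}$ represent its atoms. They cover $\Gamma^1$-almost all of $J$ and satisfy $\Gamma(\delta U_i)=0$, so $\Gamma$ is concentrated on $\bigcup_iU_i\times U_i$.

If $\Gamma(\delta X_n)\to0$, every subsequence has a further subsequence along which $\Gamma^1(U_i\cap X_n)$ or $\Gamma^1(U_i\setminus X_n)$ tends to zero. Since $\sigma|_{U_i}\ll\Gamma^1$, the implication follows.
\end{proof}

\begin{thm}\label{thm:compact}
Let a system have integer-valued capacities, and let $\Lambda$ have compact type. Then every extreme point of $\F$ is integral. Consequently, an integral feasible flow exists if and only if the cut condition holds, and then $\opt(v)$ is attained by an integral feasible flow for every $v\in L^\infty(\Lambda)$.
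\end{thm}

\begin{proof}
Let $\Sigma$ witness compact type, and suppose that $f\in\F$ is not integral. For some $\varepsilon>0$, the set
\[
W=\{\dist(f,\Z)\ge\varepsilon\}\cap\{\mathrm d\Lambda/\mathrm d\Sigma\le1/\varepsilon\}
\]
has positive $\Lambda$-measure. The auxiliary system $(J,\sigma,\Lambda,0,\one_W,\frac12\partial\one_W)$ has slack $\frac12\Lambda(W\cap\delta X)$. Apply Lemma~\ref{lem:compact} to $\Gamma=\frac\varepsilon2\bigl(\Lambda|_W+(\Lambda|_W)^*\bigr)\le\Sigma$. It shows that $\Lambda|_W$ is diffuse and that $W$ is covered by blocks of the auxiliary system.

By Theorem~\ref{thm:main}, that system has an integral feasible flow $g$. Then $c=2g-\one_W$ is a circulation with $|c|=\one_W$. Since $a\le\lfloor f\rfloor$ and $\lceil f\rceil\le b$, both $f+\varepsilon c$ and $f-\varepsilon c$ lie in $\F$. So $f$ is not extreme.

The remaining assertions follow from Theorem~\ref{thm:exist} and the Krein--Milman theorem, applied to the face of $\F$ on which $v$ is maximal.
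\end{proof}

\begin{rem}
For arbitrary $\Lambda$, the auxiliary system and the perturbation above give an exact criterion. The cut condition implies integral solvability for all systems on $\Lambda$ with integer-valued capacities if and only if every set of positive measure carries a nonzero bounded circulation. This is the condition of Kingman and Robertson \cite{KR68} for Lyapunov's convexity theorem. The content of Theorem~\ref{thm:compact} is that compact type implies it.
\end{rem}

\section{Applications}\label{sec:app}

\subsection{Rounding and transshipment}

A measure $\Gamma$ on $J\times J$ is \emphd{strongly ergodic} if $X\mapsto\Gamma(\delta X)$ is strict on $(J,\Gamma^1+\Gamma^2)$. This is weaker than expansion, already for regular graphings \cite[Theorem~5]{AE12}. The following corollary is a counterpart of the rounding theorem of \cite{BKS21} for hyperfinite one-ended supports.

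\begin{coro}\label{cor:round}
Let $f$ be a flow and $W=\{f\notin\Z\}$. Assume one of the following:
\begin{enumerate}
\item $\Lambda$ has compact type;
\item $\Lambda|_W$ is diffuse and strongly ergodic;
\item $(J,\pi,\Lambda)$ is a graphing, $\Lambda|_W$ is strongly ergodic, and $\partial f$ has integer density with respect to $\pi$.
\end{enumerate}
Then $f$ lies in the closed convex hull of the integral flows $g$ with $\partial g=\partial f$ and $|g-f|<1$.
\end{coro}

\begin{proof}
Take $a=\lfloor f\rfloor$, $b=\lceil f\rceil$ and $\varphi=\partial f$. Case (1) follows from Theorem~\ref{thm:compact} and the Krein--Milman theorem. In the other cases, \eqref{eq:slack} gives $s(X)\ge\int_{\delta X}\dist(f,\Z)\dd\Lambda$. So $s(X_n)\to0$ implies $\Lambda(W\cap\delta X_n)\to0$. Let $\gamma$ be the sum of the marginals of $\Lambda|_W$, and let $U=\{\mathrm d\gamma/\mathrm d\pi>0\}$. Since $\pi|_U\ll\gamma$, strong ergodicity makes $U$ a block, and $U\times U$ contains almost all of $W$. Every feasible flow equals $f$ outside $W$, so Theorem~\ref{thm:main} gives the result.
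\end{proof}

Now consider a graphing on $J=J_1\sqcup J_2$ whose arcs go from $J_1$ to $J_2$, with $\pi(J_1)=\pi(J_2)$. Write $N(A)$ for the neighborhood of $A\subseteq J_1$. The hypothesis of \cite{LN11} bounds $\pi(N(A))-\pi(A)$ below by a constant multiple of $\min\{\pi(A),\pi(J_1\setminus A)\}$. No such rate is needed.

\begin{coro}\label{cor:hall}
If $A\mapsto\pi(N(A))-\pi(A)$ is strict on $J_1$, then some Borel matching covers almost every vertex.
\end{coro}

\begin{proof}
Take $a=0$, $b=2$ and $\varphi=\pi|_{J_1}-\pi|_{J_2}$. If $X^c=A\sqcup B$ with $A\subseteq J_1$ and $B\subseteq J_2$, then
\[
s(X)\ge\pi(B)-\pi(A)+2\pi(N(A)\setminus B)=\bigl(\pi(N(A))-\pi(A)\bigr)+\pi(N(A)\triangle B).
\]
So $s$ is strict, and Corollary~\ref{cor:strict} gives an integral $g\ge0$ with $\partial g=\varphi$. Up to a null set, $g$ is the indicator of a perfect matching.
\end{proof}

\subsection{Common bases of measurable matroids}

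The next criterion should be compared with the attainment theorem under rank expansion in \cite[Section~6.4]{BIS26}.

\begin{coro}\label{cor:bases}
Let $r_1,r_2$ be rank functions on $(P,m)$ with $r_1(P)=r_2(P)=R$. If $Y\mapsto r_1(Y)+r_2(Y^c)-R$ is strict, then $r_1$ and $r_2$ have a common base.
\end{coro}

\begin{proof}
Let $J$ consist of two copies of $(P,m)$, with an arc from each point of the first copy to the same point of the second. Put $a=-1$, $b=2$ and
\[
\varphi(X_1\sqcup X_2)=r_1(X_1)+r_2(P\setminus X_2)-R .
\]
The function $Y\mapsto m(Y)+r_2(P\setminus Y)-R$ is a rank function, whose bases are the complements of those of $r_2$. So $\varphi$ is $\pi$-integral. By \eqref{eq:lip},
\begin{align*}
s(X_1\sqcup X_2)&=\varphi(X_1\sqcup X_2)+m(X_1\setminus X_2)+2m(X_2\setminus X_1)\\
&\ge\bigl(r_1(X_1)+r_2(P\setminus X_1)-R\bigr)+m(X_1\triangle X_2).
\end{align*}
Thus $s$ is strict, and Corollary~\ref{cor:strict} gives an integral feasible flow $g$, which we view as a function on $P$. Testing with $Y\sqcup\emptyset$ and $\emptyset\sqcup(P\setminus Y)$ yields
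\[
\int_Yg\dd m\le r_1(Y)\le m(Y),\qquad\int_{P\setminus Y}g\dd m\ge R-r_2(Y)\ge0 .
\]
Hence $g=\one_S$ for a set $S$ with $m(S)=R$ and $m(S\cap Y)\le\min\{r_1(Y),r_2(Y)\}$ for all $Y$.
\end{proof}

\subsection{Orientation of measurable graphs}

Let $(J,\pi,\Sigma)$ be a measured digraph in which $\Sigma=\Sigma^*$ vanishes on the diagonal. An \emphd{orientation} is a measure $\mu$ with $\mu+\mu^*=\Sigma$ and $\mu\perp\mu^*$. As in \cite{YZZ26}, fix a Borel linear order $\prec$ and let $\Lambda$ be the restriction of $\Sigma$ to $\{(x,y):x\prec y\}$. Every $\{0,1\}$-valued flow $g$ gives an orientation
\[
\mu_g=g\Lambda+((1-g)\Lambda)^* .
\]
Proposition~5.5 of \cite{YZZ26} produces a fractional orientation covering a continuous supermodular demand, and Question~5.6 there asks when it can be taken to be an orientation. It always can.

\begin{prop}\label{prop:question}
Let $h$ be supermodular with $h(\emptyset)=h(J)=0$. There is an orientation $\mu$ with $\mu(\delta^-X)\ge h(X)$ for all $X$ if and only if $h(X)\le\Sigma(\delta^-X)$ for all $X$.
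\end{prop}

\begin{proof}
Necessity is clear. For sufficiency, the system $(J,\pi,\Lambda,-1,1,-h)$ has slack $\Sigma(\delta^-X)-h(X)\ge0$. By Theorem~\ref{thm:exist} it has a feasible flow $f$. With $g=\one_{\{f\ge0\}}$,
\[
h(X)\le-\partial f(X)\le\Lambda(\delta^-X\cap\{f\ge0\})+\Lambda(\delta^+X\cap\{f<0\})=\mu_g(\delta^-X).\qedhere
\]
\end{proof}

Lower bounds on the in-degree measure $\mu^2$ are more general, and for them integrality can fail. Let $k$ be supermodular with $k(\emptyset)=0$ and $k(J)=\frac12\Sigma(J\times J)$. A necessary condition for $\mu^2\ge k$ is that
\[
s_k(X):=\tfrac12\Sigma(X\times X)+\Sigma(\delta^-X)-k(X)\ge0\qquad\text{for all }X\in\B.
\]

\begin{coro}\label{cor:orient}
Suppose that $s_k\ge0$. There is an orientation $\mu$ with $\mu^2\ge k$ in each of the following cases:
\begin{enumerate}
\item $\Sigma$ has compact type;
\item $\Sigma$ is diffuse and $s_k$ is strict;
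\item $(J,\pi,\Sigma)$ is a graphing, $-k$ is $\pi$-integral, and $s_k$ is strict.
\end{enumerate}
\end{coro}

\begin{proof}
We have $(\mu_g)^2=\Lambda^1-\partial g$. So we need an integral feasible flow of the system $(J,\pi,\Lambda,0,1,\Lambda^1-k)$, whose slack is $s_k$. Apply Theorem~\ref{thm:compact} or Corollary~\ref{cor:strict}. In case (3), $\Lambda^1$ has integer density, so $\Lambda^1-k$ is $\pi$-integral.
\end{proof}

The choice $k=\frac12\Sigma^1$ asks for a balanced orientation, that is, $\mu^1=\mu^2$. Examples~\ref{ex:graphing} and~\ref{ex:diffuse} have none, so strictness cannot be dropped in (2) or (3).

Strictness is not the only route to integrality, as \cite{BKS21} shows for prescribed boundaries. We do not know whether that route extends to submodular constraints.

\begin{ques}
Consider a system on a hyperfinite one-ended graphing, with integer-valued capacities and $\pi$-integral $\varphi$. If some feasible flow satisfies $a<f<b$ almost everywhere, must there be an integral feasible flow?
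\end{ques}

\end{document}
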